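\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{bm}
\usepackage{microtype}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\bm{\mathcal{V}}}
\newcommand{\W}{\bm{\mathcal{W}}}
\newcommand{\Z}{\bm{\mathcal{Z}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\uI}{\underline{I}}
\newcommand{\uS}{\underline{\Sigma}}
\newcommand{\skw}{\operatorname{skw}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\tr}{\operatorname{tr}}
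\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{\mathsf{T}}

\begin{document}

\title[Limits of Kernel-Aware Preconditioning]{Limits of Kernel-Aware Two-Grid
Preconditioning for Cell-Centered Elasticity on Hexahedral Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fu and Zhong proved that their two-grid preconditioner for a cell-centered
multipoint stress scheme is robust in the Lam\'e ratio on each fixed pair of
uniform Cartesian grids.  We determine how far this result extends to structured
meshes of \(n^3\) nearly cubical hexahedra with planar faces, for constant
coefficients and a clamped boundary.  On such meshes the scheme depends on the
point at which each face is cut into quarters.  We consider the one-parameter
family of points that contains the vertex average, the centroid, and the
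intersection of the diagonals.  For exactly two members of the family, one of
which gives quarters of equal area, vertex patches span the volumetric kernel on
every mesh and the fixed-grid bound persists.  For all others, including the
three just named, it fails on explicit meshes of a cube that are arbitrarily
close to Cartesian.  Given \(r\geq2\) and a multiple \(n\) of \(6r\), we construct
a mesh on which Schwarz patches at most \(r\) cells wide, combined with any
semidefinite coarse correction of rank below \(n^3/(6r^2)\), give a condition
number growing at least linearly in the Lam\'e ratio.  The order \(n^3/r^2\) is
sharp: on every mesh of the class, suitable patches and a locally supported
coarse space of this order give a bound independent of the mesh and the Lam\'e
ratio.
\end{abstract}

\maketitle

\section{Introduction}

Multipoint stress methods reduce mixed elasticity to a positive definite system
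with one displacement vector per cell.  They exist as mixed finite elements
\cite{akny2020,akny2021,yaziciyotov} and as a control volume scheme with
piecewise constant fields \cite{fuzhao}, and they are closely related to weakly
symmetric finite volume methods \cite{keilegavlen}.  The reduced matrix of the
control volume scheme penalizes one discrete volume change at each mesh vertex.
When the Lam\'e ratio \(\lambda/\mu\) is large, an iterative solver has to treat
the displacements on which all these volume changes vanish.

Fu and Zhong \cite{fuzhong} showed that, on a uniform Cartesian grid, this
volumetric kernel is the range of a discrete curl.  They combined vertex-patch
relaxation with a multilinear coarse space and a coarse space of curls.  Under a
shear stability assumption, they proved that the condition number is bounded
independently of \(\lambda/\mu\) for each fixed grid pair
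\cite[Theorem~4.12]{fuzhong}.  They also proposed their potentials as a basis for
transfers on more general mesh hierarchies.  Since the constant in their theorem
may depend on the grid, one might expect at least this statement to survive a
small distortion of the cells.  We show that in three dimensions it usually does
not, and we determine the size of the coarse space needed to restore it.

The relevant criterion is well established.  Subspace correction is robust when
the limiting kernel is the sum of its intersections with the correction spaces
\cite{schoberl,lwxz}.  Otherwise the condition number grows linearly in the
penalty; see \cite[Theorems~5 and~8]{bhattacharjee} for an exact statement on a
fixed space.  Deciding the criterion for a given discretization is a separate
problem, studied for Scott--Vogelius elements in \cite{fms} and, together with
near-kernel effects, for low-order stress elements in \cite{leepark}.  It is also
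known that the best coarse space of a given dimension is determined by the small
eigenvalues of the smoothed operator \cite{xuzikatanov}.  These principles do not
tell how many kernel directions the patches miss on a distorted mesh, or how that
number depends on the patch width.

For the present scheme the answer is governed by checkerboard pressures.  Modes
of this kind are familiar from the \(Q_1\)--\(P_0\) element
\cite{sani,griffithssilvester}, and Sani, Gresho, Lee, and Griffiths \cite{sani}
observed that mesh distortion turns exact modes into approximate ones.  We use a
localized form of this effect.  Our meshes carry checkerboard modes that are
exact except at isolated sites.  A site imposes linear conditions on every
volume-preserving field of small support, but these conditions can be violated by
a volume-preserving field that joins two sites.

We work with constant coefficients, homogeneous displacement data, and structured
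meshes of \(n^3\) nearly cubical cells with planar faces.  The scheme of
\cite{fuzhong} is defined on cuboids, and its extension requires a center for
each quadrilateral face.  We use a family of centers indexed by
\(\theta\in\R\), in which \(\theta=\frac12\), \(\frac13\), and \(1\) give the
vertex average, the centroid, and the intersection of the diagonals.  If
\(\theta\in\{0,-1\}\), the fixed-grid bound holds on all these meshes
(Theorem~\ref{thm:positive}).  The value \(\theta=0\) cuts each face into equal
areas, and the potentials of \cite{fuzhong} then carry over after a cellwise
change of variables.  In two dimensions such a change of variables always exists.

For every other \(\theta\), every \(r\geq2\), and every multiple \(n\) of \(6r\),
we construct meshes of a cube with arbitrarily small distortion \(\varepsilon\)
on which
\begin{equation}
  \kappa(BA_h)\geq c\,\varepsilon^4\lambda/\mu
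  \label{eq:intro}
\end{equation}
for the reduced matrix \(A_h\) (Theorem~\ref{thm:lower}).  Here \(B\) is an
additive or colored symmetric multiplicative Schwarz method with patches at most
\(r\) cells wide and any semidefinite coarse correction of rank below
\(n^3/(6r^2)\), and \(c\) does not depend on \(n\).  The correction may be dense
and may depend on \(\lambda\).  The patch width and coarse dimension used in the
three-dimensional experiments of \cite{fuzhong} fall within this range.  The
obstruction also occurs on uniform refinements of a fixed coarse mesh.  For
refinement ratios of at least three, it cannot be removed there by adding any
number of kernel fields of small support to the multilinear coarse space
(Theorem~\ref{thm:transfer}).

The order \(n^3/r^2\) cannot be raised.  On every mesh of the class we construct
patches of width at most \(r\) and a coarse space of dimension \(O(n^3/r^2)\),
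with a local basis independent of the coefficients, for which the condition
number is bounded in terms of \(r\) and \(\theta\) alone
(Theorem~\ref{thm:upper}).  The required shear stability is proved below.  All
results concern the algebraic system; we make no claim about discretization
errors on distorted meshes.

Section~\ref{sec:model} extends the discretization to hexahedra.
Section~\ref{sec:methods} describes the preconditioners and the meshes used in
the lower bounds, and Section~\ref{sec:analysis} contains the proofs.  Concrete
configurations are discussed in Section~\ref{sec:examples}.

\section{Model problem and discretization on hexahedra}
\label{sec:model}

We consider isotropic elasticity in three dimensions with constant Lam\'e
parameters \(\mu>0\), \(\lambda\geq0\) and zero boundary displacement.  Put
\(t=\lambda/\mu\).  The compliance operator is
\[
  \Acal\ut=\frac1{2\mu}\dev\ut+\frac{\tr\ut}{3(3\lambda+2\mu)}\uI .
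\]
A dilation of the domain multiplies the reduced matrix by a scalar, so we
normalize the reference mesh width to one.

\subsection{Meshes and subcell geometry}

Vertices \(\bm x_a\) are indexed by \(a\in\{0,\ldots,n\}^3\).  The cell
\(M\in\{0,\ldots,n-1\}^3\) has the vertices \(M+\{0,1\}^3\).  We call the mesh
\emph{\(\delta\)-Cartesian} if all faces are planar and every edge satisfies
\[
  |\bm x_{a+\bm e_j}-\bm x_a-\bm e_j|\leq\delta .
\]
For small \(\delta\) the cells are convex and form a conforming mesh.  A
\emph{box} is a set of cells whose indices form a product of three intervals.
Its \emph{width} is the largest number of indices in one of them.

For a face \(F\), let \(\bm x_F^{\rm av}\) be the average of its vertices and
\(\bm x_F^{\rm di}\) the intersection of its diagonals.  Fix \(\theta\in\R\), and
join the point
\begin{equation}
  \bm x_F^\theta=(2-2\theta)\bm x_F^{\rm av}+(2\theta-1)\bm x_F^{\rm di}
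  \label{eq:center}
\end{equation}
to the four edge midpoints.  This cuts \(F\) into quarter-faces \(F_a\),
\(a\in F\).  If \(J_{F,a}\) is the area of the parallelogram spanned by the two
edges of \(F\) at \(a\), then
\begin{equation}
  |F_a|=\tfrac14\bigl((1-\theta)|F|+\theta J_{F,a}\bigr).
  \label{eq:area}
\end{equation}
Indeed, \(|F_a|\) is affine in the center.  For \(\theta=1\) it is half of the
triangle cut off by a diagonal, namely \(J_{F,a}/4\).  For \(\theta=\frac12\) it
is a corner triangle of area \(J_{F,a}/8\) plus a quarter of the midpoint
parallelogram, of area \(|F|/8\).  The centroid corresponds to
\(\theta=\frac13\).  The case \(\theta=0\) is the classical equal-area dissection
usually attributed to Brune.

The subcell of \(M\) at its vertex \(a\) is the union of the three pyramids over
the quarter-faces \(F_a\subset\partial M\), with apex at the vertex average of
\(M\).  The subcells at \(a\) form the interaction region \(\D_a\).  On a
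Cartesian grid every \(\theta\) gives the subdivision of \cite{fuzhong}.
Throughout, meshes are \(\delta_0\)-Cartesian, where \(\delta_0>0\) is
sufficiently small and depends only on \(\theta\).

\subsection{Discrete spaces and reduced system}

The displacement space \(\bm U_h\) has one vector \(\bm v_M\in\R^3\) per cell.
It carries the Euclidean norm \(\norm{\cdot}_2\) and the jump norm
\(\norm{\bm v}_{1,h}^2=\sum_F|\jump{\bm v}_F|^2\), in which \(\bm v\) is extended
by zero outside the mesh.  Rotations are constant skew matrices on each \(\D_a\).
The local stress space \(\uS_a\) consists of the subcellwise constant matrix
fields on \(\D_a\) whose tractions are continuous across the quarter-faces.  With
\(\bm n_{F,M}\) the outward unit normal, the local coupling is
\[
  b_a(\ut,\bm v)=\sum_{M\ni a}\ \sum_{a\in F\subset\partial M}
      |F_a|\,(\ut\,\bm n_{F,M})\cdot\bm v_M .
\]
Let \(\widehat{\uS}_a\) be the \(L^2(\D_a)\)-orthogonal complement of the constant
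skew matrices in \(\uS_a\).  Elimination of stress and rotation, as in
\cite[Lemma~4.2]{fuzhong}, gives the reduced matrix \(A_h\) through
\begin{equation}
  \norm{\bm v}_{A_h}^2=\bm v^\trans A_h\bm v=\sum_a a_{\lambda,a}(\bm v,\bm v),
  \qquad
  a_{\lambda,a}(\bm v,\bm v)=\sup_{0\neq\ut\in\widehat{\uS}_a}
     \frac{b_a(\ut,\bm v)^2}{(\Acal\ut,\ut)_{\D_a}} .
  \label{eq:reduced}
\end{equation}

\subsection{Volumetric operator and its transpose}

The volume change at a vertex is
\[
  (D_h\bm v)_a=b_a(\uI,\bm v)=\sum_{M\ni a}\bm N_{a,M}\cdot\bm v_M,
  \qquad
  \bm N_{a,M}=\sum_{a\in F\subset\partial M}|F_a|\,\bm n_{F,M}.
\]
On a Cartesian grid this is the operator of \cite{fuzhong} up to positive row
factors.  We put \(\Z_h=\ker D_h\) and write \(\Z(K)\) for the fields in \(\Z_h\)
supported in a box \(K\).  The transpose \(G_h=D_h^\trans\) acts on vertex
functions, which we call pressures, through their face moments:
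\begin{equation}
  (G_hp)_M=\sum_{a\in M}p_a\bm N_{a,M}
          =\sum_{F\subset\partial M}\pi_F(p)\,\bm n_{F,M},
  \qquad \pi_F(p)=\sum_{a\in F}|F_a|\,p_a .
  \label{eq:gradient}
\end{equation}
A field is orthogonal to \(\Z(K)\) if and only if it agrees on \(K\) with some
\(G_hp\).

\section{Two-grid methods and layered meshes}
\label{sec:methods}

We first specify a class of preconditioners that contains the method of
\cite{fuzhong}, and then define the meshes on which this class will be tested.

\subsection{Patch relaxation and coarse correction}

A \emph{patch system of width \(r\)} is a family of distinct boxes \(\omega_i\)
of width at most \(r\) that covers the mesh.  With \(R_i\) the restriction to
\(\omega_i\) and \(A_i=R_iA_hR_i^\trans\), set
\(B_0=\sum_iR_i^\trans A_i^{-1}R_i\).  Let \(B_H\) be the sum of the Galerkin
corrections \(P(P^\trans A_hP)^{-1}P^\trans\) of at most two coarse spaces
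\(\range(P)\).

Divide the patches into colors \(\mathcal I_1,\ldots,\mathcal I_{N_c}\), let
\(C_{\rm col}\) be the largest number of patches of one color with a common
vertex, and choose \(0<\omega_s<2/C_{\rm col}\).  Put
\(\mathcal H_j=\sum_{i\in\mathcal I_j}R_i^\trans A_i^{-1}R_iA_h\).  The symmetric
composition of \cite[Algorithm~3.1]{fuzhong} is given by
\begin{equation}
  B_{\rm TL}A_h=I-E_S^\dagger(I-B_HA_h)E_S,
  \qquad E_S=(I-\omega_s\mathcal H_{N_c})\cdots(I-\omega_s\mathcal H_1),
  \label{eq:twogrid}
\end{equation}
where \(\dagger\) denotes the \(A_h\)-adjoint.

More generally, we call a symmetric matrix \(B\) a \emph{two-grid method of width
\(r\), coarse rank \(N\), and constant \(\gamma\)} if, for some patch system of
width \(r\),
\begin{equation}
  \gamma^{-1}B_0\preceq B\preceq\gamma B_0+L,
  \qquad L\succeq0,\quad\rank L\leq N .
  \label{eq:class}
\end{equation}
Nothing else is assumed about \(L\).  The class contains \(B_0+B_H\) with
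\(\gamma=1\), and it contains \(B_{\rm TL}\) by Lemma~\ref{lem:comparison} below.
Applying that lemma with \(B_H=0\) shows that the coarse correction in
\eqref{eq:twogrid} may also be replaced by any semidefinite matrix of rank at
most \(N\).

\subsection{Layered meshes}

Let \(m\geq1\) and \(q\geq2\) be integers, let \(n\) be a common multiple of
\(6m\) and \(2qm\), and let \(0<\varepsilon\leq\delta_0/3\).  Define a
\(2qm\)-periodic sequence by
\[
  \alpha_i=\min\{i,m\},\qquad\alpha_{qm+i}=m-\alpha_i\qquad(0\leq i\leq qm),
\]
and put \(\beta_k=\operatorname{dist}(k,6m\mathbb Z)\).  The mesh
\(\T_n(m,q,\varepsilon)\) has the vertices
\begin{equation}
  \bm x_{ijk}=\Bigl(i,\ j,\ k+\frac\varepsilon m\,\beta_k(\alpha_i+\alpha_j)\Bigr).
  \label{eq:mesh}
\end{equation}
Vertices with the same \(k\) form a \emph{level}, and \emph{layer} \(k\) lies
between levels \(k\) and \(k+1\).  The faces in a level are parallelograms, and
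the lateral faces are trapezoids in vertical planes.  The mesh is therefore
\(3\varepsilon\)-Cartesian.  It fills \([0,n]^3\) because \(\beta_0=\beta_n=0\).
Since \(\alpha\) and \(\beta\) are affine between consecutive multiples of \(m\),
it is, up to dilation, the uniform \(m\)-fold trilinear refinement of
\(\T_{n/m}(1,q,\varepsilon)\).

Each cell lies above a unit square \((i,j)\) of the plane.  The squares on which
both \(\alpha_i\) and \(\alpha_j\) vary form \(m\times m\) blocks, which we call
\emph{crossings}.  Their first squares are the \((i_0,j_0)\) with
\(i_0,j_0\in qm\mathbb Z\); see Figure~\ref{fig:plan}.  For these meshes we
always put
\begin{equation}
  r=(q-1)m+1,\qquad N_*=\frac{n^3}{6q^2m^2}.
  \label{eq:rN}
\end{equation}
A box of width at most \(r\) contains cells above at most one crossing.

\begin{figure}[htbp]
  \centering
  \begin{tikzpicture}[scale=0.55,every node/.style={font=\small}]
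    \foreach \x in {0,6} \fill[blue!8] (\x,0) rectangle (\x+2,8);
    \foreach \y in {0,6} \fill[blue!8] (0,\y) rectangle (12,\y+2);
    \foreach \x in {0,6} \foreach \y in {0,6}
      \fill[blue!35] (\x,\y) rectangle (\x+2,\y+2);
    \draw[gray!70] (0,0) grid (12,8);
    \draw[red!75!black,line width=1.5pt] (1,0) rectangle (7,1);
    \node[below] at (1.5,0) {$Q_0$};
    \node[below] at (6.5,0) {$Q_r$};
  \end{tikzpicture}
  \caption{Part of the plan view for \(m=2\) and \(q=3\).  The dark blocks are
  crossings.  Two layers of cells above the outlined row support one of the
  kernel fields of Lemma~\ref{lem:pairs}.}
  \label{fig:plan}
\end{figure}

\section{Analysis of the two-grid methods}
\label{sec:analysis}

We begin with the parameter structure of \(A_h\), which is the same for all face
centers.  We then treat the two exceptional centers, construct nonlocal kernel
fields for the others, and derive the lower and upper bounds.  Constants hidden
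in \(\lesssim\) and \(\simeq\) depend only on \(\theta\) unless stated otherwise.

We use the standard identities for a sum \(B\) of Galerkin corrections on spaces
\(\V_i\) that span \(\bm U_h\) \cite{xu,toselliwidlund}:
\begin{equation}
  \bm v^\trans B^{-1}\bm v
   =\min_{\bm v=\sum_i\bm v_i,\ \bm v_i\in\V_i}\sum_i\norm{\bm v_i}_{A_h}^2,
  \qquad
  \bm g^\trans B\bm g=\sum_i\max_{0\neq\bm v\in\V_i}
      \frac{(\bm g^\trans\bm v)^2}{\norm{\bm v}_{A_h}^2}.
  \label{eq:schwarz}
\end{equation}
If at most \(C\) of the supports of the fields \(\bm v_i\) share a vertex, then
Cauchy--Schwarz in each term of \eqref{eq:reduced} gives
\begin{equation}
  \Bigl\|\sum_i\bm v_i\Bigr\|_{A_h}^2\leq C\sum_i\norm{\bm v_i}_{A_h}^2 .
  \label{eq:overlap}
\end{equation}
Hence \(\lambda_{\max}((B_0+B_H)A_h)\) is bounded in terms of the patch width,
and \(0\leq\mathcal H_j\leq C_{\rm col}I\) in the \(A_h\)-inner product.  Also
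\(\lambda_{\max}(B_0A_h)\geq1\), since \(B_0A_h\) is a sum of \(A_h\)-orthogonal
projections.

\subsection{The reduced energy and the symmetric composition}

The next lemma extends \cite[Theorem~4.6]{fuzhong} to our meshes and needs no
stability hypothesis.  The separation of the spherical stress in its proof is
taken from \cite[Lemma~4.3]{fuzhong}.

\begin{lemma}[Energy equivalence]
\label{lem:energy}
On every \(\delta_0\)-Cartesian mesh and for all \(\bm v\in\bm U_h\),
\begin{equation}
  \mu^{-1}\norm{\bm v}_{A_h}^2\simeq\norm{\bm v}_{1,h}^2+t\norm{D_h\bm v}_2^2,
  \qquad
  \norm{D_h\bm v}_2\lesssim\norm{\bm v}_{1,h}\lesssim\norm{\bm v}_2 .
  \label{eq:energy}
\end{equation}
\end{lemma}

\begin{proof}
The last two bounds hold because \((D_h\bm v)_a\) is a bounded combination of the
jumps across the faces at \(a\).

Consider first the Cartesian grid with \(\lambda=0\).  Define \(\nabla_h\bm v\)
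on each \(\D_a\) as the element of \(\uS_a\) that represents
\(-b_a(\cdot,\bm v)\) in \(L^2\).  On a subcell, its columns are the jumps across
the three adjacent faces, doubled on boundary faces.  Thus
\(\norm{\nabla_h\bm v}_{L^2}\simeq\norm{\bm v}_{1,h}\).  Put
\(X_a=\int_{\D_a}\nabla_h\bm v=-\sum_{M\ni a}\bm v_M\otimes\bm N_{a,M}\).
Orthogonal projection onto \(\widehat{\uS}_a\), which contains the constant
symmetric matrices, gives
\begin{equation}
  \frac{\norm{\bm v}_{A_h}^2}{2\mu}
  =\norm{\nabla_h\bm v}_{L^2}^2-\sum_a\frac{|\skw X_a|^2}{|\D_a|}
  \geq\sum_a\frac{|\sym X_a|^2}{|\D_a|}.
  \label{eq:korn}
\end{equation}
After extension by zero, \(X\) is a convolution of \(\bm v\) on \(\mathbb Z^3\).
Opposite corners of a cube have opposite vectors \(\bm N_{a,M}\).  Hence the
Fourier transform of \(X\) is, up to a scalar of modulus one,
\(\widehat{\bm v}\otimes\bm\sigma\) with a real vector \(\bm\sigma\).  Now
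\[
  |\sym(\widehat{\bm v}\otimes\bm\sigma)|^2
  -|\skw(\widehat{\bm v}\otimes\bm\sigma)|^2
  =|\widehat{\bm v}\cdot\bm\sigma|^2\geq0,
\]
so \(\sum_a|\skw X_a|^2\leq\sum_a|\sym X_a|^2\), as in the usual proof of Korn's
first inequality.  Since \(\frac18\leq|\D_a|\leq1\), \eqref{eq:korn} yields
\[
  \tfrac19\norm{\nabla_h\bm v}_{L^2}^2\leq(2\mu)^{-1}\norm{\bm v}_{A_h}^2
  \leq\norm{\nabla_h\bm v}_{L^2}^2 .
\]

On a distorted mesh, use the total forces on the quarter-faces as coordinates in
\(\uS_a\).  In these coordinates \(b_a\) pairs forces with jumps and does not
depend on the geometry.  The \(L^2\) Gram matrix and the three-dimensional
subspace of constant skew matrices depend continuously on the edges of the cells
at \(a\).  Therefore \(\mu^{-1}a_{0,a}\) is a quadratic form in the adjacent
jumps whose coefficients tend to their Cartesian values as \(\delta_0\to0\).
There are finitely many vertex types, so the equivalence at \(\lambda=0\)
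persists for small \(\delta_0\), uniformly in \(n\).

Finally, split \(\widehat{\uS}_a\) into the span of \(\uI\) and its
\(L^2\)-orthogonal complement.  This splitting is also orthogonal for the
compliance form, so
\[
  a_{\lambda,a}(\bm v,\bm v)
  =\frac{3\lambda+2\mu}{3|\D_a|}(D_h\bm v)_a^2+r_{\lambda,a}(\bm v,\bm v),
\]
where \(r_{\lambda,a}\) is the supremum in \eqref{eq:reduced} over the
complement.  By traction continuity, a stress in \(\uS_a\) with zero deviator is
a constant multiple of \(\uI\).  Hence
\(\norm{\ut}_{L^2}\lesssim\norm{\dev\ut}_{L^2}\) on the complement, uniformly by
continuity in the geometry.  It follows that \(r_{\lambda,a}\simeq r_{0,a}\), and
summation over \(a\) completes the proof.
\end{proof}

The following comparison is \cite[Lemma~4.11]{fuzhong}.  We recall its proof to
show that it uses neither the Cartesian geometry nor particular coarse spaces.

\begin{lemma}[Additive and symmetric forms]
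\label{lem:comparison}
There is \(\gamma\), depending only on \(N_c\), \(C_{\rm col}\), and
\(\omega_s\), such that
\(\gamma^{-1}(B_0+B_H)\preceq B_{\rm TL}\preceq\gamma(B_0+B_H)\).
\end{lemma}

\begin{proof}
In this proof all norms are \(A_h\)-norms, and constants depend on the three
stated quantities.  Put \(\mathcal H_{N_c+1}=B_HA_h\), which lies between \(0\)
and \(2I\).  Let \(\bm v_0=\bm v\) and
\(\bm v_j=(I-\omega_s\mathcal H_j)\bm v_{j-1}\) for \(j\leq N_c\).  For
\(j\leq N_c+1\), set \(x_j=\norm{\mathcal H_j^{1/2}\bm v_{j-1}}\) and
\(y_j=\norm{\mathcal H_j^{1/2}\bm v}\).  The damping condition gives
\(\norm{\bm v_{j-1}}^2-\norm{\bm v_j}^2\simeq x_j^2\) for \(j\leq N_c\), so
\[
  (B_{\rm TL}A_h\bm v,\bm v)_{A_h}
  =\norm{\bm v}^2-\norm{\bm v_{N_c}}^2+x_{N_c+1}^2\simeq\sum_jx_j^2 .
\]
Moreover, \(|x_j-y_j|\lesssim\norm{\bm v-\bm v_{j-1}}\lesssim\sum_{l<j}x_l\).
Induction on \(j\) gives
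\(\sum_jx_j^2\simeq\sum_jy_j^2=((B_0+B_H)A_h\bm v,\bm v)_{A_h}\).
\end{proof}

\subsection{Local generation of the kernel for two face centers}

On a cube the corner vectors \(\bm N_{a,M}\) are \(\frac14(\pm1,\pm1,\pm1)\), and
any three that belong to one face are linearly independent.  For small
\(\delta_0\) this remains true, with uniformly bounded inverses.  As a result, a
pressure \(p\) on a box is determined by \(G_hp\) and by a number of values that
grows only linearly with the width.

Let \(K\) be a box with \(n_1\times n_2\times n_3\) cells, and count indices from
its first vertex.  Its \emph{skeleton} \(\Sk_K\) consists of the vertices on the
three index axes and the vertex \((1,1,0)\).  Thus
\(|\Sk_K|=n_1+n_2+n_3+2\).  We visit the cells of \(K\) in lexicographic order
and call a vertex of the current cell \emph{new} if it belongs to no earlier
cell.  The new vertices of \(M\) are the \(M+\epsilon\),
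\(\epsilon\in\{0,1\}^3\), such that \(\epsilon_j=1\) whenever \(M_j>0\).

\begin{lemma}[Continuation from the skeleton]
\label{lem:skeleton}
On the cells of any initial segment of this ordering, \(p\) is determined by
\(G_hp\) on those cells and by its values at their skeleton vertices.  For each
vertex \(a\) of \(K\) outside \(\Sk_K\), there is a field \(\bm w_a\) supported in
\(K\) such that \(D_h\bm w_a\) equals \(1\) at \(a\) and vanishes outside
\(\Sk_K\cup\{a\}\).  Its norm \(\norm{\bm w_a}_2\) is bounded in terms of
\(\theta\) and the width of \(K\).
\end{lemma}

\begin{proof}
In the first cell, the vertices outside \(\Sk_K\) are \((1,0,1)\), \((0,1,1)\),
and \((1,1,1)\).  In a cell with exactly one nonzero index, the new vertices form
a face, and one of them lies on an axis.  In any other cell they form an edge or
a single vertex.  In each case at most three values are unknown and they lie on
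one face, so \((G_hp)_M\) determines them by a bounded linear formula.  Composing
these formulas gives an identity
\(p_a=\bm w_a^\trans G_hp+\sum_{a'\in\Sk_K}c_{a'}p_{a'}\), valid for all \(p\).
This is the second assertion.
\end{proof}

For two face centers, all skeleton values are attained by pressures with
\(G_hp=0\).  When \(\theta=-1\), the reason is the consistency property of
lattices with planar faces \cite{doliwasantini,bobenkosuris}; we give the short
argument in full.

\begin{lemma}[Persistence of the checkerboard modes]
\label{lem:modes}
Let \(\theta\in\{0,-1\}\).  For every box \(K\), arbitrary values on \(\Sk_K\)
extend to a pressure with \(G_hp=0\) on \(K\).
\end{lemma}

\begin{proof}
Call a pressure on one cell \emph{elementary} if it has the form
\((-1)^{a_1+a_2+a_3}\varphi(a)\) when \(\theta=0\), or
\((-1)^{a_1+a_2+a_3}\varphi(\bm x_a)\) when \(\theta=-1\), with \(\varphi\)
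affine.  Its values at \(M\) and the three vertices \(M+\bm e_j\) can be
prescribed freely.  All its face moments vanish.  For \(\theta=0\) this follows
from \(|F_a|=|F|/4\).  For \(\theta=-1\), let \(a^*\) be opposite to \(a\) in
\(F\).  Since \(J_{F,a}+J_{F,a^*}=2|F|\), \eqref{eq:area} gives
\(|F_a|=J_{F,a^*}/4\).  Both diagonals satisfy
\[
  J_{F,a^*}\bm x_a+J_{F,a}\bm x_{a^*}=2|F|\,\bm x_F^{\rm di},
\]
so their contributions \(\pm\frac12|F|\varphi(\bm x_F^{\rm di})\) to the moment
cancel.

Prescribe \(p\) on the three axes of \(K\), and visit the cells in order.  When
\(M\) is reached, the values at \(M\) and \(M+\bm e_j\) are known.  Extend them
by an elementary pressure.  Any other vertex of \(M\) that already has a value is
the fourth vertex of a face through the vertex \(M\) that is shared with an
earlier cell.  The moment of that face vanishes for both the old and the new
values, so they agree.  We obtain a space of dimension \(n_1+n_2+n_3+1\) of
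pressures with zero face moments.  The constant pressure lies outside this space
and also satisfies \(G_hp=0\).  Hence the solutions of \(G_hp=0\) on \(K\) form a
space of dimension at least \(|\Sk_K|\).  Restriction to \(\Sk_K\) is injective
on it by Lemma~\ref{lem:skeleton}, and is therefore bijective.
\end{proof}

\begin{theorem}[Extension of the fixed-grid bound]
\label{thm:positive}
Let \(\theta\in\{0,-1\}\), and let \(K_a\) be the box of cells incident to the
vertex \(a\).  On every \(\delta_0\)-Cartesian mesh,
\begin{equation}
  \Z_h=\sum_a\Z(K_a).
  \label{eq:localkernel}
\end{equation}
If each \(K_a\) is contained in a patch, then
\(\sup_{t\geq0}\kappa(B_{\rm TL}A_h)<\infty\) for each fixed mesh, patch system,
coloring, and damping, whatever the two coarse spaces.
\end{theorem}

\begin{proof}
Let \(\bm g\) be orthogonal to every \(\Z(K_a)\).  We construct \(p\) with
\(G_hp=\bm g\) by visiting all cells of the mesh in order.  Suppose that this has
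been done before \(M\), and let \(K\) be the box of cells incident to the first
vertex of \(M\).  Then \(M\) is the last cell of \(K\), and \(\bm g=G_hp'\) on
\(K\) for some \(p'\).  By Lemma~\ref{lem:modes}, we can choose \(p'\) to agree
with \(p\) at the points of \(\Sk_K\) that belong to cells of
\(K\setminus\{M\}\).  Lemma~\ref{lem:skeleton} then gives \(p'=p\) at all
vertices of these cells, which include all vertices of \(M\) that are not new.
Set \(p=p'\) at the new vertices.  This proves \(\bm g\in\range(G_h)=\Z_h^\perp\),
and hence \eqref{eq:localkernel}.

For the second assertion, let constants depend on the mesh.  Write
\(\bm v=\bm z+\bm w\) with \(\bm z\in\Z_h\) and \(\bm w\perp\Z_h\), so that
\(\norm{\bm w}_2\lesssim\norm{D_h\bm v}_2\).  Decompose \(\bm z\) linearly
according to \eqref{eq:localkernel}, and split \(\bm w\) into pieces with
disjoint supports in the patches.  By \eqref{eq:energy}, the resulting patch
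components satisfy
\[
  \sum_i\norm{\bm v_i}_{A_h}^2
  \lesssim\mu\bigl(\norm{\bm v}_2^2+t\norm{\bm w}_2^2\bigr)
  \lesssim\norm{\bm v}_{A_h}^2 .
\]
Now apply \eqref{eq:schwarz}, \eqref{eq:overlap}, and Lemma~\ref{lem:comparison}.
\end{proof}

For \(\theta=0\) the potentials are explicit.  Mark Cartesian operators by
\(\square\), and let \(\bm\nu_j^\pm\) be the outward area vectors of the two
faces of \(M\) in direction \(j\).  The vertex averages of \(p\) on these faces
are its vertex average on \(M\) plus or minus \(\frac12(G_h^\square p)_{M,j}\).
Since the six area vectors sum to zero, \eqref{eq:gradient} gives
\((G_hp)_M=\Xi_M(G_h^\square p)_M\), where \(\Xi_M\) has the columns
\(\frac12(\bm\nu_j^+-\bm\nu_j^-)\) and is close to the identity.  With
\(\Xi=\bigoplus_M\Xi_M\),
\begin{equation}
  D_h=D_h^\square\,\Xi^\trans,\qquad\Z_h=\Xi^{-\trans}\Z_h^\square .
  \label{eq:factor}
\end{equation}
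Multiplying the curl transfer of \cite{fuzhong} by \(\Xi^{-\trans}\) thus gives a
kernel-preserving transfer with the same cell supports.

A factorization of the form \eqref{eq:factor} also holds on every structured mesh
of strictly convex quadrilaterals.  There the half-edges at two opposite corners
make up one half of each edge, so the two corner vectors are opposite.  Hence
\((G_hp)_M\) is an invertible linear function of the two diagonal differences of
\(p\), just as on a square.  The obstruction below is therefore three-dimensional.

\subsection{Nonlocal kernel fields on the layered meshes}

We now work on \(\T_n(m,q,\varepsilon)\).  Fix a level \(k\equiv1\pmod3\).  The
sequence \(\beta\) is affine between \(k-1\) and \(k+2\), so the layers \(k-1\),
\(k\), and \(k+1\) have the same vertical edge lengths
\[
  \ell_{ij}=1+\eta(\alpha_i+\alpha_j),\qquad\eta=\pm\varepsilon/m .
\]
Label the corners of a square \(Q\) by \((\xi,\zeta)\in\{\pm1\}^2\).  Expand a
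function \(u\) on these corners, and the edge length, as
\[
  u=u_0+u_1\xi+u_2\zeta+u_3\xi\zeta,\qquad\ell=\ell_0+\ell_1\xi+\ell_2\zeta,
\]
and set
\[
  d_1u=\ell_0u_1+\theta\ell_2u_3,\qquad d_2u=\ell_0u_2+\theta\ell_1u_3 .
\]
We write \(p^l\) for the restriction of a pressure to level \(l\).

\begin{lemma}[Realization of planar functionals]
\label{lem:realize}
Let \(f(u)=\rho_0u_0+\rho_1d_1u+\rho_2d_2u\) on a square \(Q\), with
\(\bm\rho\in\R^3\).  There is a field \(\bm y\), supported on the two cells above
\(Q\) in layers \(k\) and \(k+1\), such that
\(\norm{\bm y}_2\lesssim|\bm\rho|\) and
\[
  \bm y^\trans G_hp=f(p^k-p^{k+2})\qquad\text{for all }p .
\]
\end{lemma}

\begin{proof}
Let \(l\) be one of the three layers, and put \(u=(p^l+p^{l+1})/2\).  On a
lateral face, \(J_{F,a}\) is the length of the vertical edge through \(a\).  By
\eqref{eq:area}, the faces above \(\xi=\pm1\) have the moments
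\begin{equation}
  (\ell_0\pm\ell_1)(u_0\pm u_1)+\theta\ell_2(u_2\pm u_3).
  \label{eq:lateral}
\end{equation}
Their difference is \(2d_1u+2\ell_1u_0\).  The other two lateral faces give
\(2d_2u+2\ell_2u_0\).  The level faces are parallelograms, so their quarters have
equal areas.  Their upward area vectors \(\bm\nu_l\) have third component one and
satisfy \(\bm\nu_{l+1}-\bm\nu_l=(-2\ell_1,-2\ell_2,0)\).  With
\(\bm\nu_{l+1/2}=(\bm\nu_l+\bm\nu_{l+1})/2\), they contribute
\[
  p_0^{l+1}\bm\nu_{l+1}-p_0^l\bm\nu_l
  =(p_0^{l+1}-p_0^l)\bm\nu_{l+1/2}+u_0(\bm\nu_{l+1}-\bm\nu_l).
\]
Adding the contributions, we obtain
\[
  (G_hp)_{(Q,l)}=(2d_1u,\,2d_2u,\,0)+(p_0^{l+1}-p_0^l)\bm\nu_{l+1/2}.
\]
Give \(\bm y\) the horizontal components \((\rho_1,\rho_2)\) in layer \(k\) and
\(-(\rho_1,\rho_2)\) in layer \(k+1\).  Choose the vertical components so that
\(\bm\nu_{l+1/2}\cdot\bm y_{(Q,l)}=-\rho_0\) in both layers.  The terms
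containing \(p^{k+1}\) then cancel, and the stated identity remains.
\end{proof}

The next lemma is the main construction.  It provides \(N_*\) functionals that
vanish on all kernel fields of small support, together with kernel fields that
they detect.

\begin{lemma}[Fields joining two crossings]
\label{lem:pairs}
Let \(r\) and \(N_*\) be given by \eqref{eq:rN}.  There are
\(\bm g_\iota\in\bm U_h\) and \(\bm y_\iota\in\Z_h\), indexed by a set of size
\(N_*\), with the following properties.
\begin{enumerate}
\item[(i)] If \(\bm v\) is supported in a box of width at most \(r\), then
\(\sum_\iota(\bm g_\iota^\trans\bm v)^2\lesssim r^2\norm{D_h\bm v}_2^2\).
\item[(ii)] Each \(\bm g_\iota\) is supported on at most \(2m^2\) cells.  The
\(\bm y_\iota\) have disjoint supports, and \(\norm{\bm y_\iota}_2^2\lesssim r\).
\item[(iii)] \(\bm g_\iota^\trans\bm y_{\iota'}=0\) for \(\iota\neq\iota'\), and
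\(|\bm g_\iota^\trans\bm y_\iota|\simeq|\theta(1+\theta)|\,\varepsilon^2/m^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
The indices are the triples \(\iota=(i_0,j_0,k)\in\{0,\ldots,n-1\}^3\) with
\(i_0\in2qm\mathbb Z\), \(j_0\in qm\mathbb Z\), and \(k\equiv1\pmod3\).  There
are \(N_*\) of them.  Fix one, and use the notation above for its level \(k\).

We first construct a checkerboard mode adapted to the edge lengths.  Put
\(\psi(0)=1\) and
\[
  \psi(w+1)=\frac{1+\eta(w+\frac12)-\theta\eta/2}
                 {1+\eta(w+\frac12)+\theta\eta/2}\,\psi(w)
  \quad(0\leq w<2m),
  \qquad s_{ij}=(-1)^{i+j}\psi(\alpha_i+\alpha_j).
\]
Since \(m|\eta|=\varepsilon\) is small, \(\psi\simeq1\).  Let \(\phi\) equal \(s\)
on level \(k\) and zero on all other levels.  Along an edge of the planar grid,
\(\alpha_i+\alpha_j\) either is constant or takes two values \(w\) and \(w+1\).
In the first case, the lateral faces above the edge in layers \(k-1\) and \(k\)
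have equal quarters, and the two values of \(s\) are opposite.  In the second
case, the quarters at the two ends have the areas
\(\frac14(1+\eta(w+\frac12)\mp\theta\eta/2)\).  In both cases the lateral moments
of \(\phi\) vanish.  The average \(s_0\) vanishes on each square outside the
crossings, because \(\alpha_i+\alpha_j\) is constant there in one direction.  By
\eqref{eq:gradient}, \(G_h\phi\) is supported above the crossings, in layers
\(k-1\) and \(k\).

Let \(\bm g_\iota\) be the part of \(G_h\phi\) above the crossing with first
square \((i_0,j_0)\).  Suppose that \(\bm v\) is supported in a box of width at
most \(r\).  If the box has no cell above this crossing, then
\(\bm g_\iota^\trans\bm v=0\).  Otherwise it has no cell above any other
crossing, and
\[
  |\bm g_\iota^\trans\bm v|=|(G_h\phi)^\trans\bm v|=|\phi^\trans D_h\bm v|
  \lesssim r\,\norm{(D_h\bm v)^k}_2 .
\]
For each \(k\), at most one index \(\iota\) contributes.  Summation over \(k\)
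proves (i).

To construct \(\bm y_\iota\), consider the row of squares
\(Q_i=(i_0+m-1+i,\,j_0)\), \(0\leq i\leq r\).  The square \(Q_0\) lies in our
crossing, \(Q_r\) lies in the next one, and the others lie in none.  The
coefficient \(\ell_2=\pm\eta/2\) is the same along the row.  Let \(e_i\),
\(0\leq i<r\), be the edge shared by \(Q_i\) and \(Q_{i+1}\).  The function
\(\ell\) has the same average \(\bar\ell\) on all these edges, and
\[
  (\ell_0,\ell_1)=
  \begin{cases}
    (\bar\ell-\eta/2,\ \eta/2)&\text{on }Q_0,\\
    (\bar\ell,\ 0)&\text{on }Q_1,\ldots,Q_{r-1},\\
    (\bar\ell-\eta/2,\ -\eta/2)&\text{on }Q_r .
  \end{cases}
\]
Write \(u=\bar u(e_i)+u'(e_i)\zeta\) on \(e_i\), and define
\[
  f_i(u)=\Lambda\bar u(e_i)+\theta\ell_2u'(e_i),\qquad
  \Lambda=\bar\ell-(1+\theta)\eta/2,\qquad f_{-1}=f_r=0 .
\]
We claim that \(f_{i-1}+f_i\) has the form required in Lemma~\ref{lem:realize} on
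\(Q_i\), with bounded coefficients.  For \(0<i<r\) we have \(\ell_1=0\), so it
equals \(2\Lambda u_0+2\theta\ell_2\,d_2u/\ell_0\).  At the two ends we use the
identity
\[
  (\ell_0\mp\theta\ell_1)(u_0\pm u_1)+\theta\ell_2(u_2\pm u_3)
  =(\ell_0\mp\theta\ell_1)\Bigl(u_0\pm\frac{d_1u}{\ell_0}\Bigr)
    +\theta\ell_2\frac{d_2u}{\ell_0},
\]
which follows by inserting the definitions of \(d_1\) and \(d_2\).  With the
upper signs on \(Q_0\), its left-hand side is \(f_0(u)\).  With the lower signs on
\(Q_r\), it is \(f_{r-1}(u)\).  This proves the claim.

Let \(\bm y_\iota\) be the sum of the fields that realize
\((-1)^i(f_{i-1}+f_i)\) on \(Q_i\), \(0\leq i\leq r\).  These functionals sum to
zero.  Hence \(\bm y_\iota^\trans G_hp=0\) for all \(p\), that is,
\(\bm y_\iota\in\Z_h\).  The supports of \(\bm g_\iota\) and \(\bm y_\iota\) lie
in the set of cells
\[
  [i_0,i_0+2qm)\times[j_0,j_0+qm)\times[k-1,k+2),
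\]
and these sets are disjoint for different \(\iota\).  This gives (ii) and the
first part of (iii).

Only the part of \(\bm y_\iota\) above \(Q_0\) meets \(\bm g_\iota\), and there
\(\bm g_\iota=G_h\phi\).  Thus
\(\bm g_\iota^\trans\bm y_\iota=f_0(\phi^k-\phi^{k+2})=f_0(s)\).  By
\eqref{eq:lateral}, the vanishing of the lateral moment above \(e_0\) reads
\(\bar\ell\,\bar s(e_0)+\theta\ell_2s'(e_0)=0\).  Consequently,
\begin{equation}
  \bm g_\iota^\trans\bm y_\iota=-(1+\theta)\frac\eta2\,\bar s(e_0)
  =\theta(1+\theta)\,\frac{\eta\,\ell_2}{2\bar\ell}\,s'(e_0).
  \label{eq:pairing}
\end{equation}
Since \(|s'(e_0)|\simeq1\) and \(|\eta\ell_2|=\varepsilon^2/(2m^2)\), this proves
(iii).
\end{proof}

The factor \(\theta(1+\theta)\) in \eqref{eq:pairing} vanishes precisely for the
two centers of Theorem~\ref{thm:positive}.  For all others, the kernel has no
representation by local potentials.

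\begin{corollary}[Absence of local potentials]
\label{cor:nopotential}
Let \(\theta\notin\{0,-1\}\).  On \(\T_n(m,q,\varepsilon)\), every spanning set
of \(\Z_h\) contains at least \(N_*\) fields that are not supported in a box of
width \(r\).  In particular, \eqref{eq:localkernel} holds on all
\(\delta_0\)-Cartesian meshes only if \(\theta\in\{0,-1\}\).
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:pairs}, the map
\(\bm z\mapsto(\bm g_\iota^\trans\bm z)_\iota\) takes \(\Z_h\) onto \(\R^{N_*}\)
and vanishes on \(\Z(K)\) whenever \(K\) has width at most \(r\).
\end{proof}

\subsection{Lower bounds for the condition number}

The estimates in Lemma~\ref{lem:pairs} do not depend on \(n\).  They therefore
give a lower bound that is uniform in the number of cells and applies to every
coarse correction of small rank.

\begin{theorem}[Lower bound for arbitrary coarse corrections]
\label{thm:lower}
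Let \(\theta\notin\{0,-1\}\), and consider the mesh \(\T_n(m,q,\varepsilon)\).
Let \(B\) be a two-grid method in the sense of \eqref{eq:class}, with constant
\(\gamma\), width \((q-1)m+1\), and coarse rank less than \(n^3/(6q^2m^2)\).  Then
\begin{equation}
  \kappa(BA_h)\geq c\,\gamma^{-2}\varepsilon^4\,\frac\lambda\mu ,
  \label{eq:lower}
\end{equation}
where \(c>0\) depends only on \(\theta\), \(m\), and \(q\).
\end{theorem}

\begin{proof}
Let constants depend on \(\theta\), \(m\), and \(q\), and assume \(t>0\).  Take
\(\bm y=\sum_\iota x_\iota\bm y_\iota\) and any decomposition
\(\bm y=\sum_i\bm v_i\) over the patches.  Each cell lies in at most \(r^6\)
patches, so at most \(2m^2r^6\) patches meet the support of one \(\bm g_\iota\).
Lemma~\ref{lem:pairs}, Cauchy--Schwarz, and \eqref{eq:energy} give
\[
  \varepsilon^4\sum_\iota x_\iota^2
  \lesssim\sum_\iota(\bm g_\iota^\trans\bm y)^2
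  \lesssim\sum_i\sum_\iota(\bm g_\iota^\trans\bm v_i)^2
  \lesssim\sum_i\norm{D_h\bm v_i}_2^2
  \lesssim\frac1{\mu t}\sum_i\norm{\bm v_i}_{A_h}^2 .
\]
Since \(D_h\bm y=0\), we also have
\(\norm{\bm y}_{A_h}^2\lesssim\mu\sum_\iota x_\iota^2\).  By \eqref{eq:schwarz},
\begin{equation}
  \varepsilon^4t\,\norm{\bm y}_{A_h}^2\lesssim\bm y^\trans B_0^{-1}\bm y .
  \label{eq:slow}
\end{equation}

These fields form a space of dimension \(N_*>\rank L\).  We can therefore choose
\(\bm y\neq\bm0\) in it such that \(\bm w=B_0^{-1}\bm y\) satisfies
\(L\bm w=\bm0\).  Then \eqref{eq:class} and \eqref{eq:slow} yield
\[
  \bm w^\trans B\bm w\leq\gamma\,\bm w^\trans\bm y,\qquad
  \bm w^\trans A_h^{-1}\bm w
   \geq\frac{(\bm w^\trans\bm y)^2}{\norm{\bm y}_{A_h}^2}
   \gtrsim\varepsilon^4t\,\bm w^\trans\bm y .
\]
Hence \(\lambda_{\min}(BA_h)\lesssim\gamma/(\varepsilon^4t)\).  On the other
hand, \(\lambda_{\max}(BA_h)\geq\gamma^{-1}\lambda_{\max}(B_0A_h)\geq\gamma^{-1}\).
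\end{proof}

The choice \(m=1\), \(q=r\) gives \eqref{eq:intro}.  The power of \(\lambda/\mu\)
is optimal.  By \eqref{eq:energy}, the energy lies between constant multiples of
its value at \(\lambda=0\) and of \(1+t\) times that value.  For fixed correction
spaces, \eqref{eq:schwarz} and \eqref{eq:overlap} then show that the condition
number grows at most linearly in \(t\).

The coarse correction of \cite{fuzhong} has additional structure, and for it no
restriction on the rank is needed.  Let \(P_U\) be its displacement transfer for
the ratio \(m\), with the same matrix as on the Cartesian grid.  In each index
direction, \(P_U\) interpolates linearly between coarse cell centers and is
constant between the outermost centers and the boundary.

\begin{lemma}[The multilinear space contains no kernel field]
\label{lem:injective}
If \(m\geq3\) divides \(n\), then \(D_hP_U\) is injective on every
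\(\delta_0\)-Cartesian mesh.
\end{lemma}

\begin{proof}
Consider a one-dimensional coarse basis function and the first two fine cells of
its support.  Since \(m\geq3\), all later basis functions vanish on these two
cells and on the preceding ones.  The ratio of its second value to its first is
\(1\) for the first basis function.  For the others it is \(2\) if \(m\) is odd
and \(3\) if \(m\) is even.

Suppose that \(\bm v=P_U\bm v_H\in\Z_h\) with \(\bm v_H\neq\bm0\).  Among the
coarse cells with nonzero coefficient, choose one that is minimal in the
componentwise order, and call its coefficient \(\bm b\).  Let \(M\) be the first
fine cell in the support of its basis function, and let \(a\) be the first vertex
of \(M\).  Only this basis function contributes to \(\bm v\) on cells with indices
at most \(M+(1,1,1)\).  The equations \(D_h\bm v=0\) at \(a\), \(a+\bm e_1\), and
\(a+\bm e_2\) therefore read
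\[
  \bm N_{a,M}\cdot\bm b=0,\qquad
  \bigl(\bm N_{a+\bm e_j,M}+\rho_j\bm N_{a+\bm e_j,M+\bm e_j}\bigr)\cdot\bm b=0
  \quad(j=1,2),
\]
with \(\rho_j\in\{1,2,3\}\).  On the Cartesian grid,
\(\bm N_{a+\bm e_j,M+\bm e_j}=\bm N_{a,M}\), so the determinant of this system is
that of three corner vectors of one face.  It is nonzero and remains so for small
\(\delta_0\).  Thus \(\bm b=\bm0\), a contradiction.
\end{proof}

\begin{theorem}[Failure of local kernel transfers]
\label{thm:transfer}
Let \(\theta\notin\{0,-1\}\) and \(m\geq3\).  On \(\T_n(m,q,\varepsilon)\), form
\(B_{\rm TL}\) from a patch system of width \(r=(q-1)m+1\) and two coarse spaces.
Let the first be \(\range(P_U)\), and let the second be spanned by any number of
fields in \(\Z_h\), each supported in a box of width at most \(r\).  Then
\[
  \kappa(B_{\rm TL}A_h)\geq c\,\lambda/\mu ,
\]
where \(c>0\) depends on \(\theta\), the mesh, the coloring, and the damping, but
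not on \(\lambda/\mu\).
\end{theorem}

\begin{proof}
Let constants have the stated dependence, and assume \(t>0\).  Take one pair
\(\bm g,\bm y\) from Lemma~\ref{lem:pairs}.  By part (i) of that lemma,
\(|\bm g^\trans\bm v|\lesssim\norm{D_h\bm v}_2\) on every patch space, and
\(\bm g\) is orthogonal to the second coarse space.  The same inequality holds on
\(\range(P_U)\), because \(\norm{D_h\cdot}_2\) is a norm there by
Lemma~\ref{lem:injective}.  From \eqref{eq:schwarz} and \eqref{eq:energy},
\[
  \bm g^\trans(B_0+B_H)\bm g\lesssim\frac1{\mu t},\qquad
  \bm g^\trans A_h^{-1}\bm g
  \geq\frac{(\bm g^\trans\bm y)^2}{\norm{\bm y}_{A_h}^2}\gtrsim\frac1\mu .
\]
Lemma~\ref{lem:comparison} now gives
\(\lambda_{\min}(B_{\rm TL}A_h)\lesssim1/t\) and
\(\lambda_{\max}(B_{\rm TL}A_h)\gtrsim1\).
\end{proof}

\subsection{A coarse space of matching dimension}

It remains to show that no nearly Cartesian mesh requires a coarse space of
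larger order.  Keeping all unknowns on the interfaces between boxes of width
\(r\) would cost \(O(n^3/r)\) degrees of freedom.  Lemma~\ref{lem:skeleton} saves
another factor \(r\), since all volume constraints outside the skeletons can be
satisfied by local corrections.

\begin{theorem}[Sharpness of the coarse dimension]
\label{thm:upper}
Let \(\theta\in\R\) and \(2\leq r\leq n\).  On every \(\delta_0\)-Cartesian mesh
there are a patch system of width \(r\) and a coarse space \(\V_0\), both
independent of \(\lambda\) and \(\mu\), whose Galerkin correction \(B_H\)
satisfies
\begin{equation}
  \dim\V_0\leq C_0\,\frac{n^3}{r^2},\qquad
  \kappa\bigl((B_0+B_H)A_h\bigr)\leq C(\theta,r).
  \label{eq:upper}
\end{equation}
Here \(C_0\) is an absolute constant, and \(\V_0\) has a basis whose members are
each supported in one patch.  The same bound holds for \(B_{\rm TL}\), with a
constant that also depends on \(N_c\), \(C_{\rm col}\), and \(\omega_s\).
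\end{theorem}

\begin{proof}
Let \(b=\lfloor r/2\rfloor\), and cut each index direction into intervals of
\(b\) cells, the last one possibly shorter.  This partitions the mesh into
\(\lceil n/b\rceil^3\) blocks \(K_i\).  Let \(\omega_i\) be the union of the
blocks whose block indices exceed that of \(K_i\) by a vector in \(\{0,1\}^3\).
These boxes form a patch system of width \(r\).  Below, hidden constants depend
on \(\theta\) and \(r\).

Put \(\Sk=\bigcup_i\Sk_{K_i}\), and let \(D'\) consist of the rows of \(D_h\) at
the vertices outside \(\Sk\).  For such a vertex \(a\), take the field
\(\bm w_a\) of Lemma~\ref{lem:skeleton} in the block containing the cell with
indices \(\min\{a_j,n-1\}\).  The matrix \(E\) with the columns \(\bm w_a\)
satisfies \(D'E=I\) and \(\norm{E}_2\lesssim1\).  Thus \(\Pi=I-ED'\) is bounded
and \(D'\Pi=0\).  Moreover, \(\Pi\) maps fields supported in \(K_i\) into
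\[
  \Z'_i=\{\bm v:\ \bm v\text{ is supported in }\omega_i,\ D'\bm v=0\}.
\]
Let \(\W_i\) be the Euclidean orthogonal complement of \(\Z(\omega_i)\) in
\(\Z'_i\), let \(\V_c\) be the space of blockwise constant fields, and define
\[
  \V_0=\Pi\V_c+\sum_i\W_i .
\]
This space is spanned by fields supported in single patches.  The operator
\(D_h\) maps \(\W_i\) injectively to functions on the vertices of \(\omega_i\)
that lie in \(\Sk\).  At most \(64\) blocks touch \(\omega_i\), so
\(\dim\W_i\leq64(3b+2)\).  Hence
\(\dim\V_0\leq(3+64(3b+2))\lceil n/b\rceil^3\), which gives the first bound in
\eqref{eq:upper}.

Given \(\bm v\), let \(\bm v_c\in\V_c\) be its blockwise mean, and let
\(\chi_i\) be the indicator of \(K_i\).  Split
\[
  \Pi\chi_i(\bm v-\bm v_c)=\bm z_i+\bm z_i^\perp,\qquad
  \bm z_i\in\Z(\omega_i),\quad\bm z_i^\perp\in\W_i ,
\]
and set
\[
  \bm v_0=\Pi\bm v_c+\sum_i\bm z_i^\perp\in\V_0,\qquad
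  \bm v_i=\bm z_i+\chi_iED'\bm v .
\]
Then \(\bm v_i\) is supported in \(\omega_i\), and
\(\bm v_0+\sum_i\bm v_i=\Pi\bm v+ED'\bm v=\bm v\).  The discrete Poincar\'e
inequality on the blocks gives
\(\sum_i\norm{\bm z_i}_2^2\lesssim\norm{\bm v-\bm v_c}_2^2
\lesssim\norm{\bm v}_{1,h}^2\).  Also
\(\norm{ED'\bm v}_2\lesssim\norm{D_h\bm v}_2\lesssim\norm{\bm v}_{1,h}\) and
\(D_h\bm z_i=0\).  Therefore
\[
  \sum_i\norm{\bm v_i}_{1,h}^2\lesssim\norm{\bm v}_{1,h}^2,\qquad
  \sum_i\norm{D_h\bm v_i}_2^2\lesssim\norm{D_h\bm v}_2^2 .
\]
By \eqref{eq:energy},
\(\sum_i\norm{\bm v_i}_{A_h}^2\lesssim\norm{\bm v}_{A_h}^2\).  Since
\(\bm v_0=\bm v-\sum_i\bm v_i\), \eqref{eq:overlap} gives
\(\norm{\bm v_0}_{A_h}\lesssim\norm{\bm v}_{A_h}\) as well.  The second bound in
\eqref{eq:upper} now follows from \eqref{eq:schwarz} and \eqref{eq:overlap}, and
Lemma~\ref{lem:comparison} transfers it to \(B_{\rm TL}\).
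\end{proof}

\section{Examples}
\label{sec:examples}

We apply the lower bounds to three configurations.  In each of them the face
center may be the vertex average, the centroid, or the intersection of the
diagonals, and \(\varepsilon\) is any number in \((0,\delta_0/3]\).  The
conclusions follow from the theorems and involve no computation.

\subsection{Three-cell patches and coarsening by eight}

The three-dimensional experiments of \cite{fuzhong} use patches of width three
and \(n_H=n/8\) coarse cells per direction.  The dimensions of the two coarse
spaces add up to
\[
  3n_H^3+(2n_H^3-3n_H^2+1)<\frac{5n^3}{512}<\frac{n^3}{54}.
\]
If \(24\) divides \(n\), Theorem~\ref{thm:lower} applies on
\(\T_n(1,3,\varepsilon)\), where \(r=3\) and \(N_*=n^3/54\).  With this smoother,
no coarse spaces of these dimensions give a bound independent of \(\lambda/\mu\).
This includes spaces formed from exact eigenvectors for each \(\lambda\).

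\subsection{A nested pair of hexahedral meshes}

In the preceding example the distortion varies on the fine scale.  Now take the
coarse mesh \(\T_6(1,3,\varepsilon)\), with \(216\) cells, and refine it
uniformly by the factor eight.  The result is \(\T_{48}(8,3,\varepsilon)\), for
which \(r=17\).  A curl of a coarse edge function is supported in a box of two
coarse cells, or \(16\) fine cells, in width.  By Theorem~\ref{thm:transfer},
every kernel-preserving replacement of the curl transfer with such supports
leaves a condition number that grows linearly in \(\lambda/\mu\).  Enlarging the
patches to width \(17\) does not change this conclusion.

\subsection{Increasing coarsening ratio}

Fix the coarse mesh \(\T_{n_H}(1,2,\varepsilon)\), with \(n_H\) a multiple of
\(12\), and refine it by the factor \(m=H/h\).  Then \(r=m+1\) and
\(N_*=m\,n_H^3/24\).  Even with patches as wide as a coarse cell, robustness in
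the Lam\'e ratio requires on average at least \(H/(24h)\) coarse functions per
coarse cell.  Theorem~\ref{thm:upper} shows that \(O(H/h)\) functions per coarse
cell suffice.  For the equal-area subdivision of the same meshes, fixed-grid
robustness holds with vertex patches and no coarse space at all, by
Theorem~\ref{thm:positive}.

\section{Concluding remarks}

The potential representation behind the kernel-aware preconditioner depends on
how the faces of a hexahedron are divided.  Within the family
\eqref{eq:center}, local generation of the kernel survives all small
planar-faced distortions for exactly two face centers.  For the others, the
worst-case coarse dimension needed with patches of width \(r\) has the order
\(n^3/r^2\).  The equal-area subdivision avoids this cost for the fixed-grid
bound and retains the Cartesian curl transfer through \eqref{eq:factor}.

The lower bound \eqref{eq:lower} contains the factor \(\varepsilon^4\), so on
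weakly distorted meshes it becomes effective only at very large Lam\'e ratios.
We have not optimized \(C_0\) or the dependence of \(C(\theta,r)\) on \(r\) in
\eqref{eq:upper}.  The accuracy of the equal-area scheme, and the structure of
its kernel on unstructured meshes, are not addressed here.

\begin{thebibliography}{99}

\bibitem{akny2020}
I.~Ambartsumyan, E.~Khattatov, J.~M. Nordbotten, and I.~Yotov,
\emph{A multipoint stress mixed finite element method for elasticity on
simplicial grids}, SIAM J. Numer. Anal. \textbf{58} (2020); arXiv:1805.09920.

\bibitem{akny2021}
I.~Ambartsumyan, E.~Khattatov, J.~M. Nordbotten, and I.~Yotov,
\emph{A multipoint stress mixed finite element method for elasticity on
quadrilateral grids}, Numer. Methods Partial Differential Equations \textbf{37}
(2021); arXiv:1811.01928.

\bibitem{bhattacharjee}
S.~S. Bhattacharjee, \emph{Parameter-robust subspace correction with multiple
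semidefinite penalties}, arXiv:2608.30265, 2026.

\bibitem{bobenkosuris}
A.~I. Bobenko and Yu.~B. Suris, \emph{Discrete Differential Geometry: Integrable
Structure}, Grad. Stud. Math. 98, Amer. Math. Soc., 2008.

\bibitem{doliwasantini}
A.~Doliwa and P.~M. Santini, \emph{Multidimensional quadrilateral lattices are
integrable}, Phys. Lett. A \textbf{233} (1997), 365--372.

\bibitem{fms}
P.~E. Farrell, L.~Mitchell, and L.~R. Scott, \emph{Two conjectures on the Stokes
complex in three dimensions on Freudenthal meshes}, arXiv:2211.05494.

\bibitem{fuzhao}
S.~Fu and L.~Zhao, \emph{A novel multipoint stress control volume method for
linear elasticity on quadrilateral grids}, 2025.

\bibitem{fuzhong}
S.~Fu and X.~Zhong, \emph{A kernel-aware two-grid preconditioner for
cell-centered nearly incompressible elasticity}, arXiv:2609.38871, 2026.

\bibitem{griffithssilvester}
D.~Griffiths and D.~Silvester, \emph{Unstable modes of the Q1--P0 element}, MCCM
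Report 257, Manchester, 1994; reissued as a MIMS preprint, 2011.

\bibitem{keilegavlen}
E.~Keilegavlen and J.~M. Nordbotten, \emph{Finite volume methods for elasticity
with weak symmetry}, Internat. J. Numer. Methods Engrg. \textbf{112} (2017),
939--962.

\bibitem{leepark}
Y.-J. Lee and J.~Park, \emph{Discrete kernels in mixed finite elements for
elasticity and Stokes flow: stability, locking, and multigrid convergence},
arXiv:2612.32649, 2026.

\bibitem{lwxz}
Y.-J. Lee, J.~Wu, J.~Xu, and L.~Zikatanov, \emph{Robust subspace correction
methods for nearly singular systems}, Math. Models Methods Appl. Sci.
\textbf{17} (2007), 1937--1963.

\bibitem{sani}
R.~L. Sani, P.~M. Gresho, R.~L. Lee, and D.~F. Griffiths, \emph{The cause and
cure (?) of the spurious pressures generated by certain FEM solutions of the
incompressible Navier--Stokes equations: Part 1}, Internat. J. Numer. Methods
Fluids \textbf{1} (1981), 17--43.

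\bibitem{schoberl}
J.~Sch\"oberl, \emph{Multigrid methods for a parameter dependent problem in
primal variables}, Numer. Math. \textbf{84} (1999), 97--119.

\bibitem{toselliwidlund}
A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and
Theory}, Springer, 2005.

\bibitem{xu}
J.~Xu, \emph{Iterative methods by space decomposition and subspace correction},
SIAM Rev. \textbf{34} (1992), 581--613.

\bibitem{xuzikatanov}
J.~Xu and L.~Zikatanov, \emph{Algebraic multigrid methods}, Acta Numer.
\textbf{26} (2017), 591--721.

\bibitem{yaziciyotov}
I.~Yazici and I.~Yotov, \emph{Multipoint stress mixed finite element methods for
elasticity on cuboid grids}, arXiv:2502.00163.

\end{thebibliography}

\end{document}
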